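# Long-Horizon NMPC with Integral Action for Contracting GRU Models: Sharp Windup Threshold and Persistent Oscillations

Claude

*Autonomous unpublished manuscript*

**Abstract.** One route to offset-free control of a Gated Recurrent Unit (GRU) model is to append an integrator and let a Nonlinear MPC law stabilize the augmented state. We ask what this loop does under a persistent disturbance that need not be small. We assume a contracting network with nonsingular static gain at the set-point, an open-loop observer, and global optimization over an infinite or sufficiently long horizon. For every tuning, the integrator stays bounded if the disturbance remains in a compact subset of the interior of the set of mean errors that the model can produce. For a constant disturbance outside that set it diverges under any controller. A bounded integrator does not imply offset-free tracking. As the weight on the network's state grows, the loop minimizes the mean state cost subject to zero *mean* tracking error, and the minimizer may oscillate. We determine the limiting mean-square error for almost every weight matrix. Finally, for any fixed tuning, one added neuron that leaves the input-output behavior unchanged can exclude an open set of equilibrium inputs, located arbitrarily close to the nominal input.

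**Keywords:** Nonlinear Model Predictive Control, Offset-free Tracking, Gated Recurrent Units, Integral Action, Occupation Measures

## 1. Introduction

Recurrent Neural Networks with certified stability are now common prediction models for Nonlinear Model Predictive Control (NMPC). Since the plant never coincides with the trained network, the controller needs a mechanism that removes static errors.

In Bonassi et al. (2021a), following Magni et al. (2001), a stable GRU is augmented with the integral of the tracking error. An NMPC law then steers the hidden state and the integrator to their nominal equilibrium. The guarantee concerns the nominal model, and disturbances are examined by simulation. A related design for Neural NARX models is given in Bonassi et al. (2022).

More is known for other architectures. Disturbance models are employed in Morari and Maeder (2012) and, for recurrent networks, in Schimperna and Magni (2023). In Kuntz and Rawlings (2024), a design of this kind is proved stable and offset-free under sufficiently small mismatch. Velocity forms are developed in Ravasio et al. (2025) under matrix inequality conditions, and in Brändle and Allgöwer (2026) for linear plants. Without optimization, low-gain integral control works under a monotonicity condition on the static characteristic (Simpson-Porco, 2021).

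The argument for the integrator is that every closed-loop equilibrium has zero error. Under a disturbance, however, the integrator and the optimizer pursue different goals: the former requires a new operating point, while the latter keeps penalizing the distance from the old one. The purpose of this paper is to find out how this conflict is resolved. To our knowledge, the question has not been considered before. For contracting models with nonsingular static gain, an open-loop observer, and globally solved long-horizon problems, we obtain three results.

1. For every tuning, the set of disturbances that leave the integrator bounded is identified up to its boundary. No controller does better against constant disturbances (Theorem 1).
2. For a large state weight and an asymptotically constant disturbance in the interior of that set, the loop nearly solves an average-constrained optimal control problem. Its solutions determine the residual error (Theorem 2).
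3. For every tuning, the existence of a closed-loop equilibrium depends on the realization of the model, and not only on its input-output behavior (Theorem 3).

In a two-neuron example with an exact model and an increasing static characteristic, a constant disturbance of size $0.4$ leaves a root-mean-square error above $0.14$ for all sufficiently large state weights.

Several tools are borrowed. Occupation measures are standard in averaging and in long-run optimal control (Artstein and Gaitsgory, 2000; Gaitsgory et al., 2017). The limit problem is of the type studied in economic MPC (Angeli et al., 2012), where it is posed on purpose. The use of an accumulated constraint violation as a multiplier is familiar from drift-plus-penalty methods (Neely, 2010), and our Lemma 3 adapts the usual proof of semiconcavity of value functions (Cannarsa and Sinestrari, 2004). Non-robust NMPC laws were exhibited by Grimm et al. (2004) using state or terminal constraints. The failures found here need neither.

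### 1.1 Notation

A prime denotes transposition, $\|\cdot\|$ is the Euclidean norm, and $\|v\|_Q^2=v'Qv$. Closed-loop signals are written $x(k)$, with $x^+=x(k+1)$, and predicted ones are written $x_i$. The logistic function is $\sigma$, $\phi=\tanh$, and $\circ$ is the entrywise product. Probability measures carry the topology of weak convergence.

## 2. Model

Consider the GRU

$$
\begin{aligned}
x^+&=\varphi(x,u)=z\circ x+(1-z)\circ\phi(W_ru+U_r(f\circ x)+b_r),\\
z&=\sigma(W_zu+U_zx+b_z),\qquad f=\sigma(W_fu+U_fx+b_f),
\end{aligned}\tag{1}
$$

with output $\eta(x)=U_ox+b_o\in\mathbb R^m$. The input lies in $\mathcal U=[-1,1]^m$, and the state in the invariant set $\mathcal X=[-1,1]^n$.

**Assumption 1.** There is $\rho\in(0,1)$ such that $\|\varphi(x,u)-\varphi(\check x,u)\|_\infty\le\rho\|x-\check x\|_\infty$ for all $x,\check x\in\mathcal X$ and $u\in\mathcal U$.

This follows from the stability condition used in Bonassi et al. (2021a,b),

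$$
\vartheta:=\|U_r\|_\infty\Big(\tfrac14\|U_f\|_\infty+\bar\sigma_f\Big)+\frac{1+\bar\phi_r}{4(1-\bar\sigma_z)}\|U_z\|_\infty<1,\tag{2}
$$

where $\bar\sigma_z,\bar\sigma_f,\bar\phi_r<1$ bound the two gates and the magnitude of the tanh term. Indeed, the $j$-th absolute row sum of $\partial\varphi/\partial x$ is at most $z_j+(1-z_j)\vartheta\le1-(1-\bar\sigma_z)(1-\vartheta)$.

Each constant input $u$ then has a unique equilibrium $\bar x(u)$, which is smooth in $u$. The static characteristic is $h(u)=\eta(\bar x(u))$.

**Assumption 2.** The set-point is $y^0=h(u^0)$, with $u^0\in\operatorname{int}\mathcal U$, and $G=\frac{\partial h}{\partial u}(u^0)$ is nonsingular.

Both assumptions hold throughout. We write $x^0=\bar x(u^0)$, $\delta x=x-x^0$, $\delta u=u-u^0$, and

$$e(x)=y^0-\eta(x)=-U_o\,\delta x .$$

Non-constant operation of the network is described as follows.

**Definition 1.** A *regime* is a probability measure $\nu$ on $\mathcal X\times\mathcal U$ such that $\int g(\varphi(x,u))\,d\nu=\int g(x)\,d\nu$ for every continuous $g$. The set of regimes is $\mathcal M$, and the set of *mean errors* is

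$$\mathcal E=\Big\{\int e\,d\nu:\ \nu\in\mathcal M\Big\}.$$

Both sets are compact and convex. Equilibria and periodic orbits define regimes. By telescoping, so does every limit point of the empirical measures $\nu_K$ of the first $K$ pairs $(x(k),u(k))$ of a trajectory. In particular $\mathcal E\supseteq y^0-h(\mathcal U)$, so that $0\in\operatorname{int}\mathcal E$.

*Remark 1.* The update gate does not affect $h$, but it can enlarge $\mathcal E$. Take two neurons with candidate state $\phi(u)$, update gates $1/2$ and $\sigma(-u\log3)$, and $\eta=x_2-0.9x_1$. Then $|h|\le\phi(1)/10$, whereas the alternating input $\pm1$ gives the mean output $8\phi(1)/13$.

## 3. Control architecture

### 3.1 Model augmentation and state observer

Let $y$ be the measured output of the plant. As in Bonassi et al. (2021a), the input is $u=v+\xi$, where $\xi^+=\xi+y^0-y$ and $v$ is chosen by the NMPC.

We use the observer of that paper with zero gains in the gates, $L_{\xi y}=-I$ and $L_{\xi\xi}=I$. These gains meet its convergence conditions under (2). The observer then reproduces $\xi$ exactly after one step and runs an open-loop copy of (1). From now on $x\in\mathcal X$ is the state of this copy. With the *disturbance* $d(k)=y(k)-\eta(x(k))$, we have

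$$x^+=\varphi(x,u),\qquad \xi^+=\xi+e(x)-d(k).\tag{3}$$

These equations hold for any plant. If the plant is (1) with an unknown initial state in $\mathcal X$ and a constant output disturbance $d$, then $d(k)\to d$ exponentially.

### 3.2 MPC control law

The stage cost is $\|x_a-x_a^0\|_Q^2+\|v\|_R^2$, with $x_a=(x,\xi)$ and $x_a^0=(x^0,u^0)$. We write

$$Q=\begin{bmatrix}\mu^{-2}Q_x&S\\S'&Q_\xi\end{bmatrix},\qquad \mu\in(0,1],$$

where $R\succ0$, and $Q\succ0$ for $\mu=1$. Thus $\mu=1$ covers every tuning, while a small $\mu$ means a large weight on the hidden state. A small $\mu$ also arises from width: replacing every neuron by $j$ identical copies and keeping $Q=I$ amounts to $\mu=j^{-1/2}$.

Let $\zeta=\mu(\xi-u^0)$ and $q(x)=\|\delta x\|_{Q_x}^2$. After multiplication by $\mu^2$, the stage cost becomes

$$\ell(x,u,\zeta)=q(x)+2\mu\,\delta x'S\zeta+\|\zeta\|_{Q_\xi}^2+\|\mu\,\delta u-\zeta\|_R^2 .$$

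The predictions ignore the disturbance:

$$x_{i+1}=\varphi(x_i,u_i),\qquad\zeta_{i+1}=\zeta_i+\mu e(x_i),\qquad u_i\in\mathcal U.\tag{4}$$

Let $V(x,\zeta)$ be the minimum of $\sum_{i\ge0}\ell(x_i,u_i,\zeta_i)$ subject to (4), starting from $(x,\zeta)$. It is finite and attained, as shown in the Appendix.

**Definition 2.** For $\varepsilon\in[0,1]$, an input $u\in\mathcal U$ is *$\varepsilon$-optimal* at $(x,\zeta)$ if

$$\ell(x,u,\zeta)+V\big(\varphi(x,u),\zeta+\mu e(x)\big)\le V(x,\zeta)+\varepsilon .$$

A trajectory of (3) is $\varepsilon$-optimal if all its inputs are.

The infinite-horizon law corresponds to $\varepsilon=0$. A finite-horizon law minimizes

$$\sum_{i=0}^{N_c-1}\ell(x_i,u_i,\zeta_i)+F(x_{N_c},\zeta_{N_c}),\tag{5}$$

where $F$ takes values in $[0,\infty]$. We require $F\le C_F(\|\delta x\|^2+\|\zeta\|^2)$ on a neighborhood of $(x^0,0)$, with $C_F$ and the neighborhood independent of $N_c$.

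This includes the terminal ingredients of Bonassi et al. (2021a). There $F$ is the cost accumulated under an auxiliary LQ law, and it is infinite if the input or terminal constraints are violated. The bound follows from local exponential stability under that law.

**Proposition 1.** Fix $\mu$, $\varepsilon>0$ and a bounded set of states $(x,\zeta)$. For all sufficiently large $N_c$, problem (5) is feasible on this set, and the first input of every global minimizer is $\varepsilon$-optimal.

All proofs are collected in the Appendix.

## 4. Closed-loop analysis

### 4.1 Boundedness of the integrator

**Theorem 1.**

(i) Let $\mathcal D\subset\operatorname{int}\mathcal E$ be compact. There is $\bar\zeta$, independent of $\mu$ and $\varepsilon$, such that every $\varepsilon$-optimal trajectory with $d(k)\in\mathcal D$ for $k\ge k_0$ satisfies

$$\|\zeta(k)\|\le\bar\zeta\,(1+\|\zeta(k_0)\|)\ \text{ for } k\ge k_0,\qquad\|\zeta(k)\|\le\bar\zeta\ \text{ for all large }k.$$

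In particular, $\frac1K\sum_{k<K}(y(k)-y^0)\to0$.

(ii) If $d(k)\to d\notin\mathcal E$, then for every input sequence in $\mathcal U$,

$$\liminf_{k\to\infty}\|\xi(k)\|/k\ge\operatorname{dist}(d,\mathcal E)>0.$$

Part (i) is global, and the disturbance may vary arbitrarily in $\mathcal D$. It needs neither monotonicity of $h$ nor an equilibrium that compensates the disturbance.

*Remark 2.* The first bound at time $k$ uses $\varepsilon$-optimality only at earlier times. Fix $\mu$, $\varepsilon>0$, $\mathcal D$ and a bound on $\zeta$ up to time $k_0$. By induction and Proposition 1, every sufficiently long horizon makes (5) recursively feasible and its closed loop $\varepsilon$-optimal. In this sense the results of this section apply to finite horizons.

### 4.2 The regime selected by the loop

Theorem 1 controls only the mean of the error. To describe its fluctuations, for $d\in\mathcal E$ consider

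$$\Gamma(d)=\min\Big\{\int q\,d\nu:\ \nu\in\mathcal M,\ \int e\,d\nu=d\Big\}.\tag{6}$$

Let $r_-(d)$ and $r_+(d)$ be the minimum and the maximum of the variance $\int\|e-d\|^2d\nu$ over the minimizers of (6). Define also

$$\mathrm{MSE}_K=\frac1K\sum_{k<K}\|y(k)-y^0\|^2,\qquad\omega(t)=\sqrt{t(1-\log t)} .$$

**Theorem 2.** Let $d\in\operatorname{int}\mathcal E$, and consider the $\varepsilon$-optimal trajectories with $d(k)\to d$, from any initial state.

(i) There is $C_d$, independent of $\mu$, $\varepsilon$ and the trajectory, such that every limit point $\nu$ of $\nu_K$ is feasible for (6) and satisfies

$$\int q\,d\nu\le\Gamma(d)+C_d\,\omega(\mu)+\varepsilon .$$

(ii) For every $\delta>0$ there is $\bar\mu>0$ such that, if $\mu,\varepsilon\le\bar\mu$,

$$r_-(d)-\delta\le\liminf_{K\to\infty}\mathrm{MSE}_K\le\limsup_{K\to\infty}\mathrm{MSE}_K\le r_+(d)+\delta .$$

(iii) Let $\Gamma_\tau(d)$ be the value of (6) with $Q_x+\tau U_o'U_o$ in place of $Q_x$. For Lebesgue almost every $Q_x\succ0$,

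$$r_-(d)=r_+(d)=\frac{\partial\Gamma_\tau(d)}{\partial\tau}\Big|_{\tau=0}-\|d\|^2 .$$

For almost every $Q_x$, the asymptotic mean-square error therefore vanishes as $\mu,\varepsilon\to0$ if and only if the optimal regimes of (6) have constant output. This criterion does not involve $R$, $Q_\xi$ or $S$.

**Corollary 1.** Let $\bar u\in\mathcal U$ and $d=y^0-h(\bar u)\in\operatorname{int}\mathcal E$.

(i) If $q(\bar x(\bar u))>\Gamma(d)+C_d\omega(\mu)+\varepsilon$, then, whatever the plant, no $\varepsilon$-optimal trajectory has both $u(k)\to\bar u$ and $y(k)\to y^0$.

(ii) If $Q_x=U_o'U_o+Q_0$ with $Q_0\succeq0$, every $\varepsilon$-optimal trajectory with $d(k)\to d$ satisfies

$$\limsup_{K\to\infty}\mathrm{MSE}_K\le\|\bar x(\bar u)-x^0\|_{Q_0}^2+C_d\,\omega(\mu)+\varepsilon .$$

Since mixtures of equilibria are regimes, part (i) gives a static test. Plot $q(\bar x(u))$ against $y^0-h(u)$. A point over $\operatorname{int}\mathcal E$ that lies strictly above the lower convex envelope of this plot cannot be a closed-loop equilibrium when $\mu$ and $\varepsilon$ are small.

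Part (ii) gives a remedy, which is to weight the output rather than the hidden state. Since $C_d$ depends on the weights, $Q_0$ must be chosen small first and $\mu$ afterwards.

### 4.3 Dependence on the realization

Equilibria can also be lost without a large state weight. Fix $\mu=1$ and any $Q,R\succ0$. Take $\bar u\in\operatorname{int}\mathcal U$, different from $u^0$, at which $\partial h/\partial u$ is nonsingular. Add to the network the neuron

$$\chi^+=\tfrac12\chi+\tfrac12\phi\big(\kappa\,\pi(u)\big),\qquad\pi(u)=\frac{(\bar u-u^0)'(u-\bar u)}{\|\bar u-u^0\|^2},\tag{7}$$

with no connection to the output or to the other neurons. The result is a GRU of the form (1) that satisfies Assumptions 1 and 2 and has the same input-output behavior. The new state enters the cost as $\beta(\chi-\chi^0)^2$, where $\chi^0=-\phi(\kappa)$ is its nominal value and $\beta>0$ is arbitrary.

**Theorem 3.** There exist $\delta,\bar\kappa>0$ such that the following holds for the extended network whenever $\kappa\ge\bar\kappa$ and $\varepsilon\le\min\{1,\beta/12\}$. Let

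$$\mathcal H=\{u\in\mathcal U:\ \|u-\bar u\|\le\delta,\ \pi(u)\ge0\}.$$

(i) Whatever the plant, no $\varepsilon$-optimal closed-loop equilibrium has its input in $\mathcal H$.

(ii) If $d(k)\to d\in y^0-h(\mathcal H)$, every $\varepsilon$-optimal trajectory is bounded and has $u(k)\notin\mathcal H$ for all large $k$. If moreover $h$ is injective and $d\in y^0-h(\operatorname{int}\mathcal H)$, the input does not converge.

The input $\bar u$ can be arbitrarily close to $u^0$. Hence the input-output behavior and the tuning do not, by themselves, guarantee any positive radius of disturbances for which the loop settles. This is compatible with local results for one fixed network, since (7) depends on $\bar u$.

## 5. Numerical example

The neuron (7) is unobservable. The following example shows that oscillations also occur with a controllable and observable linearization. Let

$$
\begin{aligned}
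x_1^+&=0.01x_1+0.99\,\phi(u),\\
x_2^+&=0.02x_2+0.98\,\phi(20u),\qquad\eta(x)=x_1+0.01x_2 .
\end{aligned}
$$

This GRU satisfies (2) with $\vartheta=0$, and $h'>0$ everywhere. Take $y^0=u^0=0$, $Q=\operatorname{diag}(\mu^{-2},\mu^{-2},1)$ and $R=1$. The plant is the network itself, with output disturbance $d=-0.4$. Since $h(1)>0.7715$, a unique admissible constant input compensates it.

Mixing the equilibria $u=0$ and $u=1$, and using $q(\bar x(1))<1.5801$, gives

$$\Gamma(d)\le0.4\cdot1.5801/0.7715<0.82 .$$

Let $\nu$ be any minimizer of (6). Since $\int\eta\,d\nu=0.4$, we have $\int x_1\,d\nu\ge0.39$ and hence $\int x_1^2\,d\nu\ge0.1521$.

By Definition 1, $\nu$-almost every state lies in $\varphi(\mathcal X\times\mathcal U)$. It thus satisfies $|x_1-\phi(u)|\le0.02$ and $|x_2-\phi(20u)|\le0.04$ for some $u$. If $\eta(x)\ge0.15$, this $u$ is at least $0.12$, and so $x_2^2\ge(\phi(2.4)-0.04)^2>0.89$. Therefore

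$$\nu(\eta\ge0.15)\le(0.82-0.1521)/0.89<0.751 .$$

By Cantelli's inequality, the variance $r$ of $\eta$ satisfies $0.249\le r/(r+0.25^2)$. It follows that $r_-(d)>0.0207$.

By Theorem 2, for all small $\mu$ and $\varepsilon$ the asymptotic root-mean-square error exceeds $0.14$ from every initial state, although the mean error is zero. If $Q_x=I$ is replaced by $U_o'U_o+10^{-4}I$, Corollary 1 bounds it by $0.015$ for all small $\mu$ and $\varepsilon$.

## 6. Conclusions

We studied long-horizon NMPC with integral action for contracting GRU models with an open-loop observer. The scheme achieves zero mean error over the largest possible range of constant disturbances, up to the boundary of that range. Whether the loop also settles depends on the cost assigned to the hidden state, and for large state weights the residual error is governed by problem (6).

In the favorable case, Theorem 2 gives a mean-square error that vanishes with $\mu$ and $\varepsilon$. It does not give exact convergence at fixed $\mu$. That question remains open, as do the cases of short horizons, locally optimal solutions, and observers with nonzero gains in the gates.

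## Appendix A. Proofs

We first bound $V$ and the optimal predictions, and then construct an approximate supergradient of $V$ in $\zeta$. This leads to the dissipation inequality (A.9), on which the three theorems rest.

The positive constants $c$ and $C$ may change from line to line. They never depend on $\mu$, $\varepsilon$, the state, or the parameter $L$ below. Set

$$w=1+\|\zeta\|,\qquad P=Q_\xi+R,\qquad E=\max_{\mathcal X}\|e\|.$$

The matrix $\begin{bmatrix}Q_x&\mu S\\\mu S'&Q_\xi\end{bmatrix}$ is a convex combination of its positive definite values at $\mu=0$ and $\mu=1$. Hence

$$c(\|\delta x\|^2+\|\zeta\|^2)\le\ell\le C(\|\delta x\|^2+\|\delta u\|^2+\|\zeta\|^2).\tag{A.1}$$

Since $\mathcal X$ and $\mathcal U$ are bounded, we also have

$$\big|\ell-q(x)-\|\zeta\|_P^2\big|\le C\mu w,\quad\|\nabla_x\ell\|\le Cw,\quad\|\nabla_\zeta\ell\|\le C(\|\zeta\|+\mu),\quad\nabla_\zeta^2\ell=2P.\tag{A.2}$$

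**Lemma 1.** From every $(x,\zeta)$ there is a trajectory of (4) with

$$\sum_{i\ge0}\big(\|\delta x_i\|^2+\|\delta u_i\|^2+\|\zeta_i\|^2\big)\le Cw\big(\|\delta x\|^2+\|\zeta\|^2/\mu\big).\tag{A.3}$$

Moreover,

$$c\|\zeta\|^3/\mu\le V(x,\zeta)\le Cw\big(\|\delta x\|^2+\|\zeta\|^2/\mu\big)\le Cw^3/\mu.\tag{A.4}$$

*Proof.* Let $A,B$ be the Jacobians of $\varphi$ at $(x^0,u^0)$, so that $G=U_o(I-A)^{-1}B$. We use a low-gain feedback. Define

$$\theta=\zeta-\mu U_o(I-A)^{-1}\delta x,\qquad t=\frac{\|\theta\|}{1+\|\theta\|},\qquad\delta u=\frac{\gamma\,G^{-1}\theta}{1+\|\theta\|}.$$

This input is admissible for small $\gamma\in(0,1]$. Taylor's formula on $\mathcal X\times\mathcal U$ gives

$$\theta^+=\theta-\mu G\,\delta u+\mu\,O(\|\delta x\|^2+\|\delta u\|^2).$$

Assumption 1 gives $\|\delta x^+\|_\infty\le\rho\|\delta x\|_\infty+C\|\delta u\|$. Thus, with $C_1,C_2$ independent of $\gamma$ and $\mu$,

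$$
\begin{aligned}
\|\theta^+\|&\le\|\theta\|-\mu\gamma t+C_1\mu\big(\|\delta x\|_\infty^2+\gamma^2t^2\big),\\
\|\delta x^+\|_\infty^2&\le\rho\|\delta x\|_\infty^2+C_2\gamma^2t^2 .
\end{aligned}
$$

Put $\Lambda=\|\theta\|+\mu C_1(1-\rho)^{-1}\|\delta x\|_\infty^2$. For a sufficiently small $\gamma$, independent of $\mu$, we obtain $\Lambda^+\le\Lambda-\mu\gamma t/2$. Hence $\|\theta_i\|\le\Lambda_0$ and $\sum t_i\le C\Lambda_0/\mu$.

Since $\|\theta\|^2=t\|\theta\|(1+\|\theta\|)$ and $\Lambda_0\le\|\zeta\|+C\mu\|\delta x\|$,

$$\sum_i\|\theta_i\|^2\le C\Lambda_0^2(1+\Lambda_0)/\mu\le Cw\big(\|\delta x\|^2+\|\zeta\|^2/\mu\big).$$

The recursion for $\delta x$ gives $\sum\|\delta x_i\|^2\le C(\|\delta x\|^2+\sum\|\theta_i\|^2)$. Together with $\|\delta u_i\|\le C\|\theta_i\|$ and $\|\zeta_i\|\le\|\theta_i\|+C\|\delta x_i\|$, this proves (A.3). The upper bounds in (A.4) follow from (A.1).

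For the lower bound, every prediction has $\|\zeta_i\|\ge\|\zeta\|/2$ for $0\le i\le\|\zeta\|/(2\mu E)$. Summing (A.1) over these indices gives the claim. ∎

The infinite-horizon cost is lower semicontinuous on the compact space $\mathcal U^{\mathbb N}$. Optimal sequences therefore exist, and $V$ satisfies Bellman's equation.

**Lemma 2.** Along an optimal prediction from $(x,\zeta)$,

$$1+\|\zeta_i\|\le Cw,\qquad V(x_i,\zeta_i)\le\frac{Cw^3}{\mu}\exp\Big(-\frac{c\mu i}{w}\Big),\qquad\mu\sum_i\|\zeta_i\|\le Cw^2 .$$

*Proof.* Write $V_i$ and $\ell_i$ for the values along the prediction. Since $V_{i+1}=V_i-\ell_i\le V_i$, (A.4) gives the first bound. Then (A.1) and (A.4) give $V_i\le Cw\ell_i/\mu$, so that $V_{i+1}\le(1-c\mu/w)V_i$. This proves the second bound. The lower bound in (A.4) now yields $\|\zeta_i\|\le Cw\exp(-c\mu i/(3w))$, and summation proves the third. ∎

**Lemma 3.** For every $(x,\zeta)$ and $L\ge1$ there is $\lambda\in\mathbb R^m$ such that, for all $\check x\in\mathcal X$ and all $a$ with $\mu\|a\|\le Ew$,

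$$
\begin{aligned}
V(\check x,\zeta+\mu a)\le{}&V(x,\zeta)+\lambda'a+C(w^2+\mu wL)\|\check x-x\|\\
&+C\mu wL\|a\|^2+Cw^4\mu^{-2}\exp(-cL).
\end{aligned}\tag{A.5}
$$

*Proof.* Let $(x_i,u_i,\zeta_i)$ be optimal from $(x,\zeta)$, and set

$$N=\lceil wL/\mu\rceil,\qquad g_i=\nabla_\zeta\ell(x_i,u_i,\zeta_i),\qquad\lambda=\mu\sum_{i<N}g_i .$$

Since $\mu^2N\le2\mu wL$, (A.2) and Lemma 2 give $\mu\sum_{i<N}\|g_i\|\le C(w^2+\mu wL)$.

Apply the same inputs from $(\check x,\zeta+\mu a)$, and call the resulting states $(\check x_i,\check\zeta_i)$. Put $\Delta=\|\check x-x\|\le C$. By Assumption 1,

$$\|\check x_i-x_i\|\le C\rho^i\Delta,\qquad\check\zeta_i-\zeta_i=\mu(a+b_i),\qquad\|b_i\|\le C\Delta .$$

In particular $1+\|\check\zeta_i\|\le Cw$. Changing first $\zeta_i$ and then $x_i$, we obtain from (A.2)

$$\ell(\check x_i,u_i,\check\zeta_i)-\ell_i\le\mu g_i'(a+b_i)+C\mu^2(\|a\|^2+\Delta^2)+Cw\rho^i\Delta .$$

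The sum over $i<N$ is at most $\lambda'a+C(w^2+\mu wL)\Delta+C\mu wL\|a\|^2$.

For the remaining cost, (A.4) gives

$$V(\check x_N,\check\zeta_N)\le Cw\big(\|\delta x_N\|^2+\|\zeta_N\|^2/\mu\big)+Cw\big(\Delta^2+\mu\|a\|^2\big).$$

By (A.1) and Lemma 2, the first term is at most $CwV_N/\mu\le Cw^4\mu^{-2}\exp(-cL)$. The second is absorbed by the terms already present in (A.5). Bellman's inequality and $\sum_{i<N}\ell_i\le V(x,\zeta)$ complete the proof. ∎

The function $\omega$ is increasing on $(0,1]$, with $\sqrt t\le\omega(t)\le1$, and $\omega(t)/\sqrt t$ is decreasing.

**Lemma 4.** For every $(x,\zeta)$, $d\in\mathcal E$ and $s\in[0,1]$,

$$V(x,\zeta-\mu sd)-V(x,\zeta)\le s\big(\Gamma(d)+\|\zeta\|_P^2\big)+Cw^2\omega(\mu/w).\tag{A.6}$$

*Proof.* Write $t=\mu/w$ and $\omega=\omega(t)$. In Lemma 3 take $L=L_0(1-\log t)$, with a constant $L_0\ge1$ such that $\exp(-cL)\le t^4$. Then $\mu wL=L_0w^2\omega^2$, and the last term of (A.5) is at most $C\mu^2\le Cw^2\omega^2$. Therefore

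$$V(\check x,\zeta+\mu a)\le V(x,\zeta)+\lambda'a+Cw^2\Big(\|\check x-x\|+\omega^2(1+\|a\|^2)\Big).\tag{A.7}$$

Let $\nu$ be a minimizer of (6). Draw $\tilde x_0$ from its state marginal. Recursively, draw $u_i$ from the conditional law of the input given the state $\tilde x_i$, and set $\tilde x_{i+1}=\varphi(\tilde x_i,u_i)$. By Definition 1, each pair $(\tilde x_i,u_i)$ has law $\nu$.

Apply these random inputs to (4) from $(x,\zeta)$ for $M=\lfloor1/\omega\rfloor$ steps. Note that $1/(2\omega)\le M\le t^{-1/2}$. Put $a=\sum_{i<M}e(x_i)$, so that $\zeta_M=\zeta+\mu a$ and $\mu\|a\|\le\mu EM\le Ew$. Since $\|x_i-\tilde x_i\|\le C\rho^i$,

$$\mathbb E\sum_{i<M}q(x_i)\le M\Gamma(d)+C,\qquad\|\mathbb E\,a-Md\|\le C .$$

By (A.2) and $\|\zeta_i-\zeta\|\le\mu EM$, each stage cost is at most $q(x_i)+\|\zeta\|_P^2+C\mu wM$. Moreover $\mu wM^2\le w^2$ and $\omega\|a\|\le E$. Bellman's inequality and (A.7) thus give, for every realization,

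$$V(x,\zeta)\le\sum_{i<M}q(x_i)+M\|\zeta\|_P^2+V(x,\zeta)+\lambda'a+Cw^2 .$$

Cancel $V(x,\zeta)$, take expectations, and divide by $M$. The construction in Lemma 3 gives $\|\lambda\|\le C(w^2+\mu wL)\le Cw^2$, so

$$-\lambda'd\le\Gamma(d)+\|\zeta\|_P^2+Cw^2\omega .\tag{A.8}$$

Finally, apply (A.7) with $\check x=x$ and $a=-sd$, and use (A.8). ∎

**The dissipation inequality.** Consider an $\varepsilon$-optimal trajectory, and write $V(k)=V(x(k),\zeta(k))$. Suppose that $d(k)/s\in\mathcal E$ for some $s\in(0,1]$.

The predicted integrator state is $\tilde\zeta=\zeta(k)+\mu e(x(k))$, and the actual one is $\tilde\zeta-\mu d(k)$. Apply (A.6) at $(x(k+1),\tilde\zeta)$ with the mean error $d(k)/s$, and then use Definition 2 and (A.2). With $w=1+\|\zeta(k)\|$, the ratio $(1+\|\tilde\zeta\|)/w$ lies between $(1+E)^{-1}$ and $1+E$. Also $\|\tilde\zeta\|_P^2\le\|\zeta(k)\|_P^2+C\mu w$ and $\mu w\le w^2\omega(\mu/w)$. We obtain

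$$V(k+1)-V(k)\le s\,\Gamma\Big(\frac{d(k)}s\Big)-q(x(k))-(1-s)\|\zeta(k)\|_P^2+Cw^2\omega\Big(\frac\mu w\Big)+\varepsilon .\tag{A.9}$$

**Proof of Proposition 1.** Truncate an optimal infinite prediction at $N_c$. By Lemma 2 and (A.1), its terminal cost is at most $\varepsilon/2$ for large $N_c$, uniformly on the bounded set. Hence (5) is feasible, and every minimizer satisfies $\sum_{i<N_c}\ell_i\le V(x,\zeta)+\varepsilon/2$.

Some index $1\le j<N_c$ then has $\ell_j\le(V(x,\zeta)+1)/(N_c-1)$. By (A.1) and (A.4), $V(x_j,\zeta_j)\le\varepsilon/2$ for large $N_c$, again uniformly. Therefore

$$\ell_0+V(x_1,\zeta_1)\le\sum_{i<j}\ell_i+V(x_j,\zeta_j)\le V(x,\zeta)+\varepsilon .\qquad∎$$

**Proof of Theorem 1.** (i) By compactness there is $s\in(0,1)$ with $\mathcal D/s\subseteq\mathcal E$. Since $\Gamma\le\max_{\mathcal X}q$, for $k\ge k_0$ the right-hand side of (A.9) is at most

$$C-(1-s)\|\zeta(k)\|_P^2+Cw^2\omega(1/w).$$

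This expression does not depend on $\mu$. Because $\omega(1/w)\to0$ as $w\to\infty$, it is bounded above, and it is at most $-1$ outside some ball. On that ball $V\le C/\mu$ by (A.4). Hence, for a constant $C_{\mathcal D}$,

$$V(k+1)\le\max\{V(k)-1,\ C_{\mathcal D}/\mu\}.$$

It follows that $V(k)\le\max\{V(k_0),C_{\mathcal D}/\mu\}$ for $k\ge k_0$, and that $V(k)\le C_{\mathcal D}/\mu$ eventually. Both bounds on $\zeta$ now follow from (A.4). The mean of $y^0-y$ equals $(\xi(K)-\xi(0))/K$, which tends to zero.

(ii) By (3), $\xi(K)/K=\int e\,d\nu_K-d+o(1)$. Every limit point of $\int e\,d\nu_K$ lies in $\mathcal E$. ∎

**Proof of Theorem 2.** (i) Apply Theorem 1 to a closed ball $\mathcal D\subset\operatorname{int}\mathcal E$ centered at $d$. The mean tracking error vanishes, so $\int e\,d\nu=d$. Eventually $w\le1+\bar\zeta$, and (A.9) with $s=1$ gives

$$q(x(k))\le\Gamma(d(k))+V(k)-V(k+1)+C_d\,\omega(\mu)+\varepsilon .$$

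The function $\Gamma$ is convex and finite on $\mathcal E$, hence continuous at $d$. Averaging over $k$ and using $V\ge0$ proves the claim.

(ii) We have $\mathrm{MSE}_K=\int\|e-d\|^2d\nu_K+o(1)$. If the claim failed, there would be $\mu_j,\varepsilon_j\to0$ and corresponding limit measures $\nu^j$ with variances outside $[r_-(d)-\delta,r_+(d)+\delta]$. By compactness of $\mathcal M$ and part (i), a subsequence converges to a minimizer of (6). Its variance lies in $[r_-(d),r_+(d)]$, a contradiction.

(iii) As a function of the symmetric matrix $Q_x$, the value (6) is a finite minimum of linear functions. It is therefore concave, and differentiable almost everywhere. Every minimizer $\nu$ of (6) satisfies

$$\Gamma_\tau(d)\le\Gamma(d)+\tau\int\|e\|^2d\nu\qquad\text{for all real }\tau.$$

At a point of differentiability this forces $\int\|e\|^2d\nu=\partial_\tau\Gamma_\tau(d)|_{\tau=0}$. Subtracting $\|d\|^2$ gives the variance. ∎

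**Proof of Corollary 1.** (i) Such a trajectory would have $x(k)\to\bar x(\bar u)$ and $d(k)\to d$. Its empirical measures would converge to the point mass at $(\bar x(\bar u),\bar u)$, contradicting Theorem 2(i).

(ii) Every feasible $\nu$ satisfies $\int q\,d\nu\ge\|d\|^2+\int\|e-d\|^2d\nu$. The equilibrium at $\bar u$ is feasible, so $\Gamma(d)\le\|d\|^2+\|\bar x(\bar u)-x^0\|_{Q_0}^2$. The claim follows from Theorem 2(i). ∎

**Proof of Theorem 3.** *Step 1: the constants do not depend on $\kappa\ge3$.* The extended network contracts with factor $\max\{\rho,1/2\}$. Since $\pi(u^0)=-1$,

$$|\phi(\kappa\pi(u))-\chi^0|\le4|\pi(u)+1|\le C\|\delta u\| .$$

Indeed, if $|\pi(u)+1|\le1/2$, the slope of $\phi(\kappa\,\cdot)$ between $-1$ and $\pi(u)$ is at most $4\kappa\exp(-\kappa)\le4$. Otherwise the left-hand side is at most $2$. Hence every prediction from the initial value $\chi$ satisfies

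$$\sum_i(\chi_i-\chi^0)^2\le C\Big((\chi-\chi^0)^2+\sum_i\|\delta u_i\|^2\Big).$$

The inputs of Lemma 1 for the original network thus give (A.3) for the extended one, with a constant independent of $\kappa$. All later constants depend only on this constant, the contraction factor, the dimensions, $U_o$, the cost weights and $s$.

By the inverse function theorem, there is a closed ball $\mathcal D$ centered at $y^0-h(\bar u)$ and contained in the interior of $y^0-h(\mathcal U)$. Choose $s<1$ with $\mathcal D/s\subseteq y^0-h(\mathcal U)$. Since $h$ does not depend on $\kappa$, Theorem 1 holds on $\mathcal D$ with $\bar\zeta$ independent of $\kappa$. Take $\delta$ small enough that $y^0-h(\mathcal H)\subset\operatorname{int}\mathcal D$.

*Step 2: no input in $\mathcal H$ is $\varepsilon$-optimal when $\|\zeta\|\le\bar\zeta$.* Let $u\in\mathcal H$, and compare it with

$$u^\flat=\bar u-(\bar u-u^0)/\kappa\in\mathcal U .$$

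Then $\kappa\pi(u^\flat)=-1$ and $\|u-u^\flat\|\le\Delta:=\delta+\|\bar u-u^0\|/\kappa$. Denote the two predicted successors by $(x^+,\chi^+,\tilde\zeta)$ and $(x^\flat,\chi^\flat,\tilde\zeta)$. They satisfy

$$\|x^\flat-x^+\|\le C\Delta,\qquad\chi^+\ge-\tfrac12,\qquad\alpha:=\chi^+-\chi^\flat\ge\tfrac12\phi(1)>0.38 .$$

Apply the optimal inputs for $(x^+,\chi^+,\tilde\zeta)$ from $(x^+,\chi^\flat,\tilde\zeta)$. Only the added neuron changes, from $\chi_i$ to $\chi_i^\flat=\chi_i-2^{-i}\alpha$. All its values are at least $-1$, and $\chi^+\ge-1/2$. Hence

$$
\begin{aligned}
V(x^+,\chi^\flat,\tilde\zeta)-V(x^+,\chi^+,\tilde\zeta)&\le-\beta\alpha\sum_{i\ge0}2^{-i}\big(\chi_i+\chi_i^\flat+2\phi(\kappa)\big)\\
&\le-\beta\alpha\Big(\tfrac12-4(1-\phi(\kappa))\Big)\le-\frac\beta6 .
\end{aligned}
$$

For $\Delta\le1$, Lemma 3 with $a=0$ and $L=\Delta^{-1/2}$ gives

$$V(x^\flat,\chi^\flat,\tilde\zeta)-V(x^+,\chi^\flat,\tilde\zeta)\le C\sqrt\Delta+C\exp(-c/\sqrt\Delta).$$

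The current stage cost changes by at most $C\Delta$. For small $\delta$ and large $\bar\kappa$, these last two contributions add up to at most $\beta/24$. Thus $u^\flat$ lowers the left-hand side of the inequality in Definition 2 by at least $\beta/8>\varepsilon$. By Bellman's equation that side is never below $V$ at the current state, so $u$ is not $\varepsilon$-optimal.

*Step 3: conclusion.* If $d(k)\to d\in y^0-h(\mathcal H)$, then eventually $d(k)\in\mathcal D$ and $\|\zeta(k)\|\le\bar\zeta$. By Step 2, $u(k)\notin\mathcal H$ for all large $k$.

An equilibrium with input $\tilde u\in\mathcal H$ would have $y=y^0$ and $d(k)=y^0-h(\tilde u)$, which contradicts this conclusion. This proves (i).

Finally, let $h$ be injective and $d=y^0-h(\tilde u)$ with $\tilde u\in\operatorname{int}\mathcal H$. If $u(k)\to u^\infty$, the vanishing of the mean error gives $h(u^\infty)=h(\tilde u)$. Then $u^\infty=\tilde u$, and $u(k)\in\mathcal H$ for all large $k$, a contradiction. ∎
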